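\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\fam}{\mathfrak{N}}
\newcommand{\pos}{\mathfrak{P}}
\newcommand{\ess}{\ell^{\circ}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\SPN}{\mathcal{SPN}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\DNN}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
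\newtheorem{example}[definition]{Example}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{theorem}[definition]{Theorem}

\title{A sharper bound on the Carath\'eodory number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ito and Louren\c{c}o proved that every element of a pointed closed convex cone $\K$ is a sum of at most $\ell_\K-1$ extreme vectors, where $\ell_\K$ is the largest number of faces in a chain. We show that, under the same hypotheses, the chain length can be replaced by an \emph{essential length}, which is never larger and can be arbitrarily smaller. It disregards those families of faces in which extreme rays can be selected, approximately, in a continuous way. We derive two explicit bounds, each containing the earlier theorem as its simplest case. One uses the connectivity of the sets of extreme rays of the faces, and the other uses diagonalizable automorphisms. As an application, we prove that the Carath\'eodory number of the cone of $n\times n$ copositive matrices is exactly $n(n-1)/2+1$ for every $n$. Here the new bound is attained, while the earlier one only gives the dimension. We also show that the Carath\'eodory number of the doubly nonnegative cone is $n^2/2-\Theta(n)$.
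\end{abstract}

\section{Introduction}

Let $\K$ be a pointed closed convex cone in a finite dimensional Euclidean space. Call a vector \emph{extreme} if it spans an extreme ray of $\K$. For $x\in\K$, we write $\kappa(x)$ for the least number of extreme vectors that add up to $x$. The largest value of $\kappa(x)$ is the \emph{Carath\'eodory number} $\kappa(\K)$. Ito and Louren\c{c}o \cite{IL} improved the classical estimate $\kappa(\K)\le\dim\K$ to
\begin{equation}\label{eq:IL}
\kappa(x)\le \ell_{\F(x,\K)}-1,\qquad \kappa(\K)\le\ell_\K-1 .
\end{equation}
Here $\F(x,\K)$ is the smallest face containing $x$, and $\ell_\K$ is the largest number of nonempty faces in a chain. They showed that \eqref{eq:IL} is attained for polyhedral, smooth and symmetric cones, and gave an example where it is not. They left open the Carath\'eodory numbers of the copositive cone $\COP_n$ and of the doubly nonnegative cone $\DNN_n$.

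Later work has mostly concerned the value of $\ell_\K$. It is at most one plus the degree for a hyperbolicity cone, see Saunderson \cite{Sau}. It equals one plus the rank for a homogeneous cone, see Gouveia, Ito and Louren\c{c}o \cite{GIL}, and Chua \cite{Chua} characterized the homogeneous cones for which \eqref{eq:IL} is attained. For $\DNN_n$ \cite{LMT}, and for the copositive and completely positive cones (Nishijima \cite{Nis}), one has $\ell_\K-1=\dim\K$, so that \eqref{eq:IL} gains nothing. In a separate line of work, Fenchel \cite{Fen}, Hanner and R{\aa}dstr\"om \cite{HR}, and B\'ar\'any and Karasev \cite{BK} lowered the \emph{dimension} bound for generating sets that are connected or have convex projections. We are not aware of an earlier improvement of \eqref{eq:IL} for general cones.

The proof of \eqref{eq:IL} subtracts from $x$ as much as possible of an arbitrary extreme vector, and has no control over the face in which the remainder lands. We let a fixed point theorem choose the extreme vector, and in this way the remainder avoids a whole family of faces at once. This leads to an invariant $\ess_\K\le\ell_\K$, the \emph{essential length} of $\K$. Our main result, proved in Section~\ref{sec:main}, is that
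\begin{equation}\label{eq:main}
\kappa(x)\le\ess_{\F(x,\K)}-1
\end{equation}
for every pointed closed convex cone $\K$ and every $x\in\K$. In the same section we estimate $\ess$ and obtain two explicit forms of \eqref{eq:main}.
\begin{enumerate}[$(a)$]
\item Let $r\ge2$. Suppose that only finitely many faces $\G$ have $\ell_\G\ge r$, and that the space of extreme rays of each of them is $(\ell_\G-r-1)$-connected. Then
\[
\kappa(\K)\le r-1 .
\]
\item Suppose that a connected group of simultaneously diagonalizable automorphisms moves some extreme ray in an $m$-dimensional family. Then every $x$ in the relative interior of $\K$ satisfies
\[
\kappa(x)\le\max\{\ell_\G\mid \G\text{ is a face of codimension greater than }m\}\le\dim\K-m .
\]
\end{enumerate}
Every nonzero cone satisfies these hypotheses with $r=\ell_\K$ and $m=0$, and either choice gives back \eqref{eq:IL}.

In Section~\ref{sec:tight} we give cones for which \eqref{eq:main} yields the correct value $2$ while \eqref{eq:IL} is arbitrarily large. They include the example of \cite{IL}. In Section~\ref{sec:cop} we use $(b)$ to prove that
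\[
\kappa(\COP_n)=\binom n2+1\qquad\text{for all }n\ge1 .
\]
Finally, in Section~\ref{sec:other} we show that
\[
\binom{n-14}{2}-6\le\kappa(\DNN_n)\le\binom n2+1\qquad\text{for all }n\ge21 .
\]
This determines $\kappa(\DNN_n)$ asymptotically, although not exactly.

\section{Preliminaries}\label{sec:prel}

From now on, a \emph{cone} is a pointed closed convex cone, and faces are nonempty. A face of $\K$ is \emph{proper} if it differs from $\K$, and its codimension is measured in $\spn\K$. The dual cone is always taken inside the span:
\[
\K^*=\{a\in\spn\K\mid \ip ax\ge0\text{ for all }x\in\K\}.
\]
We write $S(\K^*)$ for the set of unit vectors of $\K^*$, and $E(\K)$ for the set of extreme unit vectors of $\K$. We say that $a$ \emph{vanishes on} $\G$ if $\ip ay=0$ for all $y\in\G$.

We use the following standard facts without comment, see \cite{Roc} and \cite[Section 2]{IL}. A face $\F$ equals $\F(x,\K)$ exactly when $x$ lies in the relative interior $\ri\F$. A proper face has smaller dimension than $\K$, and some element of $S(\K^*)$ vanishes on it. If $\F$ is a face, then $E(\F)=E(\K)\cap\F$, and for $x\in\F$ the number $\kappa(x)$ is the same in $\F$ and in $\K$. If $\K\ne\{0\}$, then $E(\K)\neq\emptyset$, and for $x\in\ri\K$ the set $\{a\in\K^*\mid\ip ax=1\}$ is compact and generates $\K^*$. A polyhedral cone satisfies $\kappa(\K)=\dim\K$, see \cite[Section 4]{IL}.

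A topological space is \emph{$k$-connected} if it is nonempty and, for $0\le j\le k$, every continuous map from the $j$-sphere into it extends to the $(j+1)$-ball. Thus $(-1)$-connected means nonempty, and $0$-connected means nonempty and path connected.

\begin{theorem}[Kakutani \cite{Kak}]\label{thm:kak}
Let $B\subseteq\R^n$ be nonempty, compact and convex. Let $\Phi$ assign to each $a\in B$ a nonempty convex set $\Phi(a)\subseteq B$, and suppose that $\{(a,b)\mid b\in\Phi(a)\}$ is closed. Then $a\in\Phi(a)$ for some $a\in B$.
\end{theorem}

\section{Main result and discussion}\label{sec:main}

\subsection{The essential length}

\begin{definition}\label{def:negl}
Let $\K\neq\{0\}$ be a cone. A family $\fam$ of proper faces of $\K$ is \emph{negligible} if for every $\epsilon>0$ there is a continuous map $\phi:S(\K^*)\to E(\K)$ such that
\[
\ip a{\phi(a)}\le\epsilon\qquad\text{whenever $a$ vanishes on some member of }\fam .
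\]
\end{definition}

Since all norms are equivalent, this notion does not depend on the inner product. A constant map $\phi$ shows that \emph{a family of proper faces with a common extreme ray is negligible}, and so is the empty family. No negligible family contains $\{0\}$. Indeed, a unit vector $a\in\ri\K^*$ vanishes on $\{0\}$, but $\ip a\cdot$ has a positive lower bound on $E(\K)$.

The chain length obeys the recursion $\ell_\K=1+\max\ell_\G$, where $\G$ runs over all proper faces. We modify it by allowing a negligible family to be left out, as in the definition of an essential supremum.

\begin{definition}\label{def:ess}
The \emph{essential length} is defined by $\ess_{\{0\}}=1$ and, for $\K\ne\{0\}$,
\[
\ess_\K=1+\min_{\fam\text{ negligible}}\ \max\{\ess_\G\mid \G\text{ is a proper face of }\K,\ \G\notin\fam\}.
\]
\end{definition}

Taking $\fam=\emptyset$ and using induction on the dimension, we get
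\begin{equation}\label{eq:triv}
\ess_\K\le\ell_\K\le\dim\K+1 .
\end{equation}

\begin{lemma}\label{lem:step}
Let $\K\ne\{0\}$ be a cone, let $\fam$ be negligible and let $x\in\ri\K$. Then there is an extreme vector $d$ such that $x-d\in\K$ and $\F(x-d,\K)$ is a proper face not belonging to $\fam$.
\end{lemma}
\begin{proof}
Put $B=\{a\in\K^*\mid\ip ax=1\}$ and $h(v)=\max_{b\in B}\ip bv$. The function $h$ is continuous and is positive on $\K\setminus\{0\}$. Hence $h\ge c$ on the unit vectors of $\K$ for some $c>0$. Choose $\epsilon>0$ with $\epsilon\norm a<c$ for all $a\in B$, and let $\phi$ be as in Definition~\ref{def:negl}. For $a\in B$, set
\[
\psi(a)=\phi(a/\norm a),\qquad \Phi(a)=\{b\in B\mid\ip b{\psi(a)}=h(\psi(a))\}.
\]
The sets $\Phi(a)$ are nonempty and convex, and the graph of $\Phi$ is closed because $\psi$ and $h$ are continuous. By Theorem~\ref{thm:kak}, there is $a\in\Phi(a)$. Let $d=\psi(a)/h(\psi(a))$. Then
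\[
\ip b{x-d}=1-\frac{\ip b{\psi(a)}}{h(\psi(a))}\ge0\qquad\text{for all }b\in B,
\]
with equality for $b=a$. So $x-d\in\K$, and $a$ vanishes on $\G=\F(x-d,\K)$. In particular, $\G$ is proper. If $\G$ were in $\fam$, we would have
\[
c\le h(\psi(a))=\ip a{\psi(a)}\le\epsilon\norm a<c . \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $\K$ be a pointed closed convex cone and let $x\in\K$. Then
\[
\kappa(x)\le\ess_{\F(x,\K)}-1\le\ell_{\F(x,\K)}-1 .
\]
Consequently, $\kappa(\K)\le\max_\F\ess_\F-1\le\ell_\K-1$, where $\F$ runs over the faces of $\K$.
\end{theorem}
\begin{proof}
By \eqref{eq:triv}, only the first inequality needs proof. We may replace $\K$ by $\F(x,\K)$, so that $x\in\ri\K$, and we use induction on $\dim\K$. If $\K=\{0\}$, both sides are zero. Otherwise, let $\fam$ attain the minimum in Definition~\ref{def:ess}. Take $d$ from Lemma~\ref{lem:step} and put $\G=\F(x-d,\K)$. Since $\G$ is proper and $\G\notin\fam$,
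\[
\kappa(x)\le1+\kappa(x-d)\le\ess_\G\le\ess_\K-1 . \qedhere
\]
\end{proof}

As in \cite[Section 3]{IL}, the theorem and its consequences carry over to a compact convex set $C$ by passing to the cone generated by $\{1\}\times C$. To apply them we need large negligible families. We now give two ways of producing such families.

\subsection{A bound from connectivity}

The next proof extends a map skeleton by skeleton, as in the carrier lemma \cite{Bjo}. A similar construction is combined with Sperner's lemma in Aharoni and Haxell's work on Hall's theorem \cite{AH}.

\begin{theorem}\label{thm:conn}
Let $\K$ be a cone and let $r\ge2$ be an integer. Suppose that only finitely many faces $\G$ of $\K$ satisfy $\ell_\G\ge r$, and that $E(\G)$ is $(\ell_\G-r-1)$-connected for each of them. Then $\ess_\F\le r$ for every face $\F$. In particular,
\[
\kappa(\K)\le r-1 .
\]
\end{theorem}
\begin{proof}
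The hypotheses pass to faces, so it is enough to prove $\ess_\K\le r$. By \eqref{eq:triv}, we may assume $\ell_\K>r$. Let $\pos$ be the finite set of faces with $\ell_\G\ge r$, and let $\fam=\pos\setminus\{\K\}$. A proper face outside $\fam$ has essential length at most $r-1$. So it suffices to show that $\fam$ is negligible.

For nonempty $I\subseteq\pos$, let $\G_I$ be the smallest face containing all members of $I$. Note that $\G_I\in\pos$. Let $\Delta$ be the simplex of probability vectors indexed by $\pos$. We first construct a continuous map $f:\Delta\to E(\K)$ such that
\begin{equation}\label{eq:carrier}
f(p)\in\G_{\supp p}\qquad\text{for all }p\in\Delta .
\end{equation}
Let $\Gamma$ be the simplicial complex whose simplices are the chains $\G_0\subsetneq\dots\subsetneq\G_j$ in $\pos$. By induction on $j$, we define a continuous map $f_1$ on $\Gamma$ that sends each such simplex into $E(\G_j)$. For $j=0$, pick any point of $E(\G_0)$. For $j\ge1$, the boundary of the simplex is a $(j-1)$-sphere that has already been mapped into $E(\G_j)$. Since $\ell_{\G_j}\ge\ell_{\G_0}+j\ge r+j$, the space $E(\G_j)$ is $(j-1)$-connected, and the map extends over the simplex.

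The assignment $I\mapsto\G_I$ preserves inclusions, so it defines a simplicial map $f_2$ from the barycentric subdivision of $\Delta$ to $\Gamma$. Each $p\in\Delta$ lies in a simplex of the subdivision given by a chain of subsets of $\supp p$. Hence $f=f_1\circ f_2$ satisfies \eqref{eq:carrier}.

Choose $u_\G\in\ri\G$ for each $\G\in\pos$ and put $u_I=\sum_{\G\in I}u_\G$. A face contains $u_I$ exactly when it contains every member of $I$, so $u_I\in\ri\G_I$. Hence there is $M>0$ such that $Mu_I-v\in\K$ for all $I$ and all unit vectors $v\in\G_I$. Given $\delta>0$, define on $S(\K^*)$ the continuous functions
\[
q_\G(a)=\max\Bigl\{0,\,1-\frac{\ip a{u_\G}}\delta\Bigr\}\quad(\G\in\fam),\qquad
q_\K(a)=\max\Bigl\{0,\,1-\sum_{\G\in\fam}q_\G(a)\Bigr\}.
\]
Their sum is at least $1$. Dividing by it gives a continuous map $p:S(\K^*)\to\Delta$, and we let $\phi=f\circ p$.

Suppose that $a$ vanishes on a member of $\fam$. The corresponding $q_\G(a)$ equals $1$, so $q_\K(a)=0$. Thus $I=\supp p(a)$ is contained in $\fam$, and $\ip a{u_\G}<\delta$ for all $\G\in I$. By \eqref{eq:carrier},
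\[
\ip a{\phi(a)}\le M\ip a{u_I}\le M|\pos|\delta .
\]
As $\delta$ is arbitrary, $\fam$ is negligible.
\end{proof}

For instance, slice finitely many pairwise disjoint closed caps off a Euclidean ball of dimension at least $3$, and let $\K$ be the cone over the resulting convex body. Then $\ell_\K=4$ and $E(\K)$ is path connected, so the theorem applies with $r=3$ and gives $\kappa(\K)=2$.

The finiteness assumption cannot be removed. For $n\ge2$, the cone of $n\times n$ positive semidefinite matrices satisfies the connectivity assumption with $r=n$, but its Carath\'eodory number is $n$.

\subsection{A bound from automorphisms}

Our second criterion needs no finiteness assumption. Suppose that $\spn\K=\bigoplus_{\chi\in\Lambda}V_\chi$ for a finite set $\Lambda\subseteq\R^q$ of \emph{weights}, and write $y=\sum_\chi y_\chi$ accordingly. We say that the maps
\[
g_ty=\sum_{\chi\in\Lambda}e^{\ip\chi t}y_\chi\qquad(t\in\R^q)
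\]
form a \emph{scaling group} of $\K$ if $g_t\K=\K$ for all $t$. For $d\ne0$, let $\Lambda(d)=\{\chi\mid d_\chi\ne0\}$, and let $m(d)$ be the dimension of the affine hull of $\Lambda(d)$. This is the dimension of the orbit of the ray through $d$.

Two known ideas enter the next proof. Minimizing a sum of exponentials along an orbit is the method of Kempf and Ness \cite{KN}. Identity \eqref{eq:lyap} is the familiar Lyapunov-like property of infinitesimal automorphisms, see \cite{GT}. Its matrix form was used to bound the cp-rank in \cite{SBBJS}.

\begin{theorem}\label{thm:torus}
Let $\K$ be a cone with a scaling group, let $d$ be an extreme vector, and put $m=m(d)$. Then the proper faces of codimension at most $m$ form a negligible family. Consequently, every $x\in\ri\K$ satisfies
\[
\kappa(x)\le\ess_\K-1\le\max\{\ell_\G\mid\G\text{ is a face with }\codim\G>m\}\le\dim\K-m .
\]
\end{theorem}
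\begin{proof}
The vectors $d_\chi$ with $\chi\in\Lambda(d)$ are linearly independent, so $m<\dim\K$. The inequalities follow from the first assertion, Theorem~\ref{thm:main} and \eqref{eq:triv}. The first assertion is trivial for $m=0$, so let $m\ge1$.

Choose $w\in\ri\conv\Lambda(d)$ outside the finitely many affine subspaces of dimension less than $m$ that are spanned by points of $\Lambda(d)$. Subtracting $w$ from all weights only multiplies each $g_t$ by a positive number, so we may assume $w=0$. Let $W=\spn\Lambda(d)$. The origin is interior to $\conv\Lambda(d)$ in $W$. Together with the independence of the $d_\chi$, this gives $\gamma,c>0$ such that
\begin{equation}\label{eq:coercive}
\max_{\chi\in\Lambda(d)}\ip\chi t\ge\gamma\norm t,\qquad
\norm{g_td}\ge c\max_{\chi\in\Lambda(d)}e^{\ip\chi t}\ge c\qquad(t\in W).
\end{equation}

For $a\in S(\K^*)$, put $Y(a)=\{\chi\in\Lambda(d)\mid\ip a{d_\chi}\ne0\}$. We claim that
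\begin{equation}\label{eq:unstable}
0\notin\conv Y(a)\qquad\text{if $a$ vanishes on a face $\G$ with }\codim\G\le m .
\end{equation}
Indeed, for $y\in\G$ the function $t\mapsto\ip a{g_ty}$ is nonnegative on $\R^q$ and is zero at the origin. Its gradient is therefore zero there as well. Thus $\sum_\chi\ip a{y_\chi}=0$ and $\sum_\chi\ip a{y_\chi}\chi=0$, which means that
\begin{equation}\label{eq:lyap}
b_\alpha(y):=\sum_{\chi\in\Lambda}\alpha(\chi)\ip a{y_\chi}=0\qquad\text{for all $y\in\G$ and all affine }\alpha:\R^q\to\R .
\end{equation}
Suppose that $0\in\conv Y(a)$. By the choice of $w$, the set $Y(a)$ then contains affinely independent points $\chi_0,\dots,\chi_m$. Take affine functions $\alpha_i$ with $\alpha_i(\chi_i)=1$ and $\alpha_i(\chi_j)=0$ for $j\ne i$. The number $b_{\alpha_i}(d_{\chi_j})$ is nonzero exactly when $i=j$. Hence $b_{\alpha_0},\dots,b_{\alpha_m}$ are linearly independent functionals on $\spn\K$ that vanish on $\G$. This contradicts $\codim\G\le m$ and proves \eqref{eq:unstable}.

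We now construct $\phi$. For $\delta>0$, let
\[
f_\delta(a,t)=\sum_{\chi\in\Lambda(d)}\bigl(|\ip a{d_\chi}|+\delta\bigr)e^{\ip\chi t}\qquad(a\in S(\K^*),\ t\in W).
\]
This function is strictly convex in $t$, because $\Lambda(d)$ spans $W$. Moreover, $f_\delta(a,t)\ge\delta e^{\gamma\norm t}$, while $f_\delta(a,0)$ is bounded in $a$. So $f_\delta(a,\cdot)$ has a unique minimizer $t(a)$, which lies in a ball independent of $a$. Uniqueness and compactness imply that $t(a)$ is continuous in $a$. Since automorphisms preserve extreme vectors,
\[
\phi(a)=g_{t(a)}d\,/\,\norm{g_{t(a)}d}
\]
defines a continuous map into $E(\K)$. By \eqref{eq:coercive},
\[
\ip a{\phi(a)}\le c^{-1}\min_{t\in W}f_\delta(a,t).
\]

For each $Y\subseteq\Lambda(d)$ with $0\notin\conv Y$, separation gives $t_Y\in W$ such that $\ip\chi{t_Y}\le-1$ for all $\chi\in Y$. Let $L$ be the largest of the finitely many numbers $\ip\chi{t_Y}$ with $\chi\in\Lambda(d)$. If $a$ vanishes on a face of codimension at most $m$, then \eqref{eq:unstable} allows us to evaluate $f_\delta(a,\cdot)$ at $s\,t_{Y(a)}$, for any $s>0$. We obtain
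\[
c\,\ip a{\phi(a)}\le e^{-s}\sum_{\chi\in\Lambda(d)}\norm{d_\chi}+\delta\,|\Lambda(d)|\,e^{sL}.
\]
The right side does not depend on $a$. It becomes arbitrarily small if we first take $s$ large and then $\delta$ small.
\end{proof}

\begin{corollary}\label{cor:closed}
In the setting of Theorem~\ref{thm:torus}, if $E(\K)$ is closed, then $\kappa(\K)\le\dim\K-m$.
\end{corollary}
\begin{proof}
Approximate $x\in\K$ by points of $\ri\K$, and write each of them as a nonnegative combination of $\dim\K-m$ elements of $E(\K)$. Pairing with an element of $\ri\K^*$ shows that the coefficients are bounded. Since $E(\K)$ is compact, we can pass to the limit along a subsequence.
\end{proof}

\section{Tightness of the bound}\label{sec:tight}

Theorem~\ref{thm:main} is tight whenever \eqref{eq:IL} is, and so in particular for polyhedral, smooth and symmetric cones. It is also tight for the cones that were used in \cite[Section 4]{IL} to show that \eqref{eq:IL} can be strict.

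\begin{example}\label{ex:IL}
The cone
\[
\K=\{(x,t)\in\R^n\times\R\mid t\ge\norm x,\ x_2\ge0,\dots,x_n\ge0\}
\]
has $\kappa(\K)=2$ and $\ell_\K=n+2$, see \cite{IL}. Every face $\F$ of $\K$ satisfies $\ess_\F\le3$.
\end{example}
\begin{proof}
Each face of $\K$ is the intersection of a face of the second order cone with a face of the polyhedron $\{x_2\ge0,\dots,x_n\ge0\}$. Proper faces of the second order cone have dimension at most one. So a face of $\K$ of dimension at least two is obtained by setting some of $x_2,\dots,x_n$ to zero, and it contains the extreme vector $((1,0,\dots,0),1)$. Hence, in any nonzero face $\F$, the proper faces of dimension at least two form a negligible family. The other proper faces have essential length at most $2$.
\end{proof}

The next example uses a nonconstant map $\phi$. For $n=2$ it is a five dimensional homogeneous cone, whose Carath\'eodory number is discussed in \cite[Section 4]{Chua}.

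\begin{example}\label{ex:star}
Let
\[
\K=\{(t,y,z)\in\R\times\R^n\times\R^n\mid t\ge0,\ z_i\ge0,\ y_i^2\le tz_i\ \text{ for all }i\}.
\]
Then $\ell_\K\ge n+2$, whereas $\kappa(x)=\ess_\K-1=2$ for all $x\in\ri\K$.
\end{example}
\begin{proof}
Let $f_i$ be the unit vector of the coordinate $z_i$. The proper face $\{t=0\}$ is the orthant generated by $f_1,\dots,f_n$, so $\ell_\K\ge n+2$. For $w\in\R^n$, the vector $d(w)=(1,w,(w_i^2)_i)$ is extreme, since its ray is exposed by $\sum_i(z_i-2w_iy_i+w_i^2t)$. Every point of $\K$ is a nonnegative combination of one vector $d(w)$ and the $f_i$. Hence every face of dimension at least two contains some $f_i$.

Let $a=(\alpha,\beta,\gamma)\in S(\K^*)$. From $\ip a{d(w)}\ge0$ for all $w$, we get $\alpha\ge0$, $\gamma_i\ge0$ and $\beta_i^2\le4\alpha\gamma_i$. Given $\delta>0$, put $w_i=(\gamma_i+\delta)^{-1/2}$ and $\phi(a)=d(w)/\norm{d(w)}$. We have
\[
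\ip a{d(w)}=\alpha+\sum_{i}(\beta_iw_i+\gamma_iw_i^2)\le1+3n .
\]
If $a$ vanishes on some $f_i$, then $\gamma_i=0$ and $\norm{d(w)}\ge1/\delta$, so $\ip a{\phi(a)}\le(1+3n)\delta$. Thus the proper faces of dimension at least two form a negligible family, and $\ess_\K\le3$. Since an interior point is not extreme, Theorem~\ref{thm:main} gives the equalities.
\end{proof}

Here the face $\{t=0\}$ has essential length $n+1$. So $\ess$, like $\kappa(x)$, can increase when we pass to the boundary. This is why the bound for $\kappa(\K)$ in Theorem~\ref{thm:main} involves a maximum over faces.

\section{The copositive cone case}\label{sec:cop}

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices with the trace inner product. The cone $\COP_n$ consists of the $X\in\mathcal S^n$ with $u^\top Xu\ge0$ for all $u\in\R^n_+$. It contains the cone $\SPN_n$ of sums of a positive semidefinite matrix and an entrywise nonnegative symmetric matrix. Throughout this section, $\K$ is a cone such that
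\begin{equation}\label{eq:sandwich}
\SPN_n\subseteq\K\subseteq\COP_n,\qquad D\K D=\K\ \text{ for every positive definite diagonal }D .
\end{equation}
Both $\SPN_n$ and $\COP_n$ qualify. By \cite[Corollary 4.4]{Nis}, we have $\ell_\K-1=\dim\K=\binom{n+1}2$.

\subsection{Preliminaries}

Theorem~\ref{thm:torus} has to be applied to every face of $\K$, and no description of these faces is available. We show instead that a face of small codimension retains many scalings.

For $R\subseteq\{1,\dots,n\}$, let $T_R$ be the group of maps $X\mapsto e^HXe^H$, where $H=\diag(t)$ and $t_i=0$ for $i\notin R$. Call $R$ \emph{free} for a face $\F$ if $T_R$ preserves $\F$, and $\F$ contains all positive semidefinite matrices supported on $R\times R$.

\begin{lemma}\label{lem:free}
Every face $\G$ of $\K$ has a free set with at least $n-\codim\G$ elements.
\end{lemma}
\begin{proof}
The assertion holds for the face $\K$. Among the faces that contain $\G$ and for which it holds, let $\F$ be minimal. Let $R$ be free for $\F$, with $|R|\ge n-\codim\F$. Suppose that $\F\ne\G$. Then some nonzero $A\in\F^*\subseteq\spn\F$ vanishes on $\G$, and $\F'=\F\cap A^\perp$ is a proper face of $\F$ containing $\G$.

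Let $J$ be the set of those $i\in R$ for which row $i$ of $A$ is nonzero. The maps in $T_{R\setminus J}$ are self-adjoint and fix $A$. Also, $A$ is orthogonal to every matrix supported on $(R\setminus J)\times(R\setminus J)$. Hence $R\setminus J$ is free for $\F'$. We will contradict the minimality of $\F$ by showing that
\begin{equation}\label{eq:drop}
\dim\F'\le\dim\F-|J| .
\end{equation}

Let $H=\diag(t)$, where $t$ is supported on $J$. The curve $e^{sH}Ae^{sH}$ stays in $\spn\F$, so $HA+AH\in\spn\F$. For $X\in\F'$, the function $s\mapsto\ip A{e^{sH}Xe^{sH}}$ is nonnegative and is zero at $s=0$. Differentiating gives $\ip{HA+AH}X=0$. So \eqref{eq:drop} follows if the linear map $t\mapsto HA+AH$ is injective.

Suppose then that $(t_i+t_j)A_{ij}=0$ for all $i,j$, and let $i\in J$. If $A_{ii}\ne0$, then $t_i=0$. Assume that $A_{ii}=0$. The principal submatrix of $A$ on $R$ is positive semidefinite, because $A\in\F^*$ and $R$ is free. Therefore $A_{ij}=0$ for all $j\in R$. As row $i$ is nonzero, $A_{ij}\ne0$ for some $j\notin R$. For this $j$ we have $t_j=0$, and again $t_i=0$.
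\end{proof}

We also need a classical fact, due to Hall and Newman \cite{HN}. Its proof is short.

\begin{lemma}\label{lem:rankone}
If $v\in\R^n$ has a positive entry and a negative entry, then $vv^\top$ is an extreme vector of $\K$.
\end{lemma}
\begin{proof}
Let $vv^\top=X+Y$ with $X,Y$ copositive. The hyperplane $v^\perp$ meets the open positive orthant. At any point $u$ of the intersection, the quadratic form of $X$ vanishes and has a local minimum, so $Xu=0$. These points span $v^\perp$. Hence $X$ is a multiple of $vv^\top$.
\end{proof}

\subsection{The Carath\'eodory number of the copositive cone}

\begin{theorem}\label{thm:cop}
Let $n\ge1$ and let $\K$ be a cone satisfying \eqref{eq:sandwich}. Then
\[
\kappa(\K)=\max_\F\ess_\F-1=\binom n2+1 .
\]
In particular, $\kappa(\COP_n)=\kappa(\SPN_n)=\binom n2+1$.
\end{theorem}
\begin{proof}
Let $\F$ be a face of codimension $c$. If $c\ge n-1$, then \eqref{eq:triv} gives $\ess_\F-1\le\dim\F\le\binom n2+1$.

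Let $c\le n-2$. By Lemma~\ref{lem:free}, $\F$ has a free set $R$ with $|R|\ge n-c\ge2$. Let $\varepsilon_i$ $(i\in R)$ be the standard basis of $\R^R$, and put $\varepsilon_i=0$ for $i\notin R$. The group $T_R$ scales the entry $(i,j)$ with weight $\varepsilon_i+\varepsilon_j$. The subspace $\spn\F$ is invariant, so it is the direct sum of its intersections with the weight spaces. Thus $T_R$ is a scaling group of $\F$.

Choose $v$ with support $R$ and with entries of both signs. Then $vv^\top\in\F$, and it is extreme by Lemma~\ref{lem:rankone}. Its weights are the $\varepsilon_i+\varepsilon_j$ with $i,j\in R$, so $m(vv^\top)=|R|-1$. Theorem~\ref{thm:torus}, applied to $\F$, yields
\[
\ess_\F-1\le\dim\F-|R|+1\le\binom{n+1}2-c-(n-c)+1=\binom n2+1 .
\]
By Theorem~\ref{thm:main}, $\kappa(\K)\le\max_\F\ess_\F-1\le\binom n2+1$.

For the reverse inequality, consider the face $\{X\in\K\mid X_{22}=\dots=X_{nn}=0\}$. In a copositive matrix, a row with zero diagonal entry is nonnegative. So this face consists precisely of the nonnegative symmetric matrices with $X_{22}=\dots=X_{nn}=0$. It is an orthant of dimension $\binom n2+1$, and hence $\kappa(\K)\ge\binom n2+1$.
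\end{proof}

\section{Comments on two other classes of cones}\label{sec:other}

The extreme vectors of the completely positive cone $\CP_n$ are the matrices $vv^\top$ with $v\in\R^n_+\setminus\{0\}$ \cite{HN}. Corollary~\ref{cor:closed} therefore applies with $m=n-1$ and gives $\kappa(\CP_n)\le\binom n2+1$. We do not pursue the cp-rank here. For comparison, see the upper bound $\binom{n+1}2-4$ in \cite{SBBJS} and the lower bounds in \cite{Lavi}.

Now let $\DNN_n$ be the cone of positive semidefinite $n\times n$ matrices with nonnegative entries. The lower bound given in \cite{IL} is $\kappa(\DNN_n)\ge n$. Known results on matrices with bipartite graphs \cite{BG,DJL} raise it to $\lfloor n^2/4\rfloor$. The true value is about twice as large, because of the following proposition, which is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:face}
For odd $n\ge21$, the cone $\DNN_n$ has a polyhedral face of dimension at least $\binom{n-13}2-6$.
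\end{proposition}

\begin{theorem}\label{thm:dnn}
For all $n\ge21$,
\[
\binom{n-14}2-6\le\kappa(\DNN_n)\le\max_\F\ess_\F-1\le\binom n2+1 .
\]
\end{theorem}
\begin{proof}
The first inequality follows from Proposition~\ref{prop:face}, since $\DNN_{n-1}$ is isomorphic to a face of $\DNN_n$. The second is Theorem~\ref{thm:main}.

For the third, let $E_{11}=\diag(1,0,\dots,0)$, which is an extreme vector. If a face contains a positive definite matrix $X$, then it contains $E_{11}$, because $X-\epsilon E_{11}\in\DNN_n$ for small $\epsilon>0$. So, in any nonzero face $\F$, the proper faces containing a positive definite matrix form a negligible family. In each of the other proper faces the matrices have a common nonzero kernel vector, and the dimension is at most $\binom n2$. By \eqref{eq:triv}, $\ess_\F\le\binom n2+2$.
\end{proof}

Table~\ref{tab} compares the two bounds. We leave open the coefficient of $n$ in $\kappa(\DNN_n)$.

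\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
$\K$ & $\kappa(\K)$ & $\max_\F\ess_\F-1$ & $\ell_\K-1$\\ \hline
polyhedral, dimension $k$ & $k$ & $k$ & $k$\\
symmetric, rank $r$ & $r$ & $r$ & $r$\\
Example~\ref{ex:IL} & $2$ & $2$ & $n+1$\\
$\COP_n$, $\SPN_n$ & $\binom n2+1$ & $\binom n2+1$ & $\binom{n+1}2$\\
$\DNN_n$ & $n^2/2-\Theta(n)$ & $n^2/2-\Theta(n)$ & $\binom{n+1}2$
\end{tabular}
\caption{The Carath\'eodory number, the bound of Theorem~\ref{thm:main}, and the bound \eqref{eq:IL}.}\label{tab}
\end{table}

\appendix
\section{Proof of Proposition~\ref{prop:face}}\label{app}

We start from a known extreme doubly nonnegative matrix whose graph is an odd cycle, see \cite{HL}. We add twelve rows and columns so that, once the range is fixed, linear constraints alone determine its ray. A small perturbation then opens the ray into a polyhedral cone, which is too thin to reach the boundary of the semidefinite constraint.

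\begin{proof}
Let $k=n-12\ge9$, $s=(k-1)/2$ and $\omega=2\pi/k$. Index the coordinates of $\R^k$ modulo $k$. For $0\le j\le s$, let $U_j$ be the span of $(\cos ij\omega)_i$ and $(\sin ij\omega)_i$, and let $P_j$ be the orthogonal projector onto $U_j$. These spaces form an orthogonal decomposition of $\R^k$. The line $U_0$ is spanned by $u=k^{-1/2}(1,\dots,1)$. For $j\ge1$, the space $U_j$ is a plane and $(P_j)_{il}=\frac2k\cos((i-l)j\omega)$.

Let $A$ have diagonal entries $2\cos(\pi/k)$, entries $A_{i,i\pm1}=1$, and zeros elsewhere. Then
\[
A=\sum_{j=0}^s\lambda_jP_j,\qquad\lambda_j=2\cos(\pi/k)+2\cos j\omega,\qquad\lambda_0>\dots>\lambda_{s-1}>\lambda_s=0 .
\]
The columns $v_1,\dots,v_k$ of $A^{1/2}$ span $W=U_s^\perp$, which has dimension $k-2$. They satisfy $\ip{v_i}{v_l}=A_{il}\ge0$ and $\ip u{v_i}=\sqrt{\lambda_0/k}$.

\medskip\noindent\emph{Step 1: one equation forces rigidity.} With $\theta=(i-l)\omega$, put
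\[
N_{il}=(1-\cos\theta)(\cos\omega-\cos\theta)=\cos\omega+\tfrac12-(1+\cos\omega)\cos\theta+\tfrac12\cos2\theta .
\]
This number is zero for $l\in\{i-1,i,i+1\}$ and positive otherwise. The last expression shows that
\[
Q:=A^{1/2}NA^{1/2}=\alpha uu^\top-\beta P_1+\gamma P_2
\]
for some $\alpha,\beta,\gamma>0$. Moreover, $\tr Q=\sum_{i,l}N_{il}A_{il}=0$.

Let $M$ be a symmetric operator on $W$, extended by zero on $U_s$. We claim that
\begin{equation}\label{eq:rigid}
\ip{v_i}{Mv_l}\ge0\ \text{ for all }i,l\quad\text{and}\quad\tr(QM)=0\qquad\Longrightarrow\qquad M\in\R_+I_W .
\end{equation}
Indeed, $Y=A^{1/2}MA^{1/2}$ is entrywise nonnegative and $\sum_{i,l}N_{il}Y_{il}=0$. So $Y_{il}=0$ unless $l\in\{i-1,i,i+1\}$. The matrix $Y$ annihilates $U_s$, and hence the vector $(\zeta^l)_l$, where $\zeta=\exp(\sqrt{-1}\,s\omega)\notin\R$. Thus
\[
Y_{i,i-1}\bar\zeta+Y_{ii}+Y_{i,i+1}\zeta=0\qquad\text{for all }i .
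\]
The imaginary parts and the symmetry of $Y$ show that all $Y_{i,i\pm1}$ have a common value $c\ge0$. The real parts then give $Y_{ii}=2c\cos(\pi/k)$. So $Y=cA$ and $M=cI_W$.

\medskip\noindent\emph{Step 2: six auxiliary vectors.} Fix a unit vector $h\in U_{s-1}$. Since $s-1\ge3$, it is orthogonal to $U_0$, $U_1$ and $U_2$. Its entries satisfy $h_i^2\le(P_{s-1})_{ii}=2/k$. Also,
\[
2\lambda_{s-1}=4\cos(\pi/k)-4\cos(3\pi/k)<4\cos(\pi/k)<\lambda_0 .
\]
Hence $|\ip h{v_i}|=\sqrt{\lambda_{s-1}}\,|h_i|<\ip u{v_i}$ for all $i$.

Choose $p_1,p_2,p_3\in U_1$ of length $\sqrt\beta$ at mutual angles $2\pi/3$. Choose $p_4,p_5,p_6\in U_2$ of length $\sqrt\gamma$ in the same way. Put $h^{(j)}=h+\delta p_j$ and $g_j=h^{(j)}/\norm{h^{(j)}}$, where $\delta>0$ is so small that
\begin{equation}\label{eq:strict}
|\ip{g_j}{v_i}|<\ip u{v_i}\qquad\text{for all }i,j .
\end{equation}
The unit vectors $g_1,\dots,g_6\in W$ are orthogonal to $u$, and no two of them are parallel. Each of the two triples of vectors $p_j$ sums to zero, so
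\[
\sum_{j=4}^6h^{(j)}(h^{(j)})^\top-\sum_{j=1}^3h^{(j)}(h^{(j)})^\top=\tfrac32\delta^2(\gamma P_2-\beta P_1).
\]
Therefore $Q=\alpha uu^\top+\sum_jc_jg_jg_j^\top$ for some real numbers $c_j$. Taking traces gives $\alpha=-\sum_jc_j$. For every symmetric $M$ we obtain
\begin{equation}\label{eq:six}
\tr(QM)=-\sum_{j=1}^6c_j\ip{u+g_j}{M(u-g_j)} .
\end{equation}

\medskip\noindent\emph{Step 3: the perturbation.} For $\eta\ge0$, let $z_1,\dots,z_n$ be the $k$ vectors $v_i+\eta u$ followed by the twelve vectors $u\pm g_j$. They span $W$. Call the six pairs $\{u+g_j,u-g_j\}$ \emph{marked}. Let $\mathcal C_\eta$ be the polyhedral set of symmetric operators $M$ on $W$ such that $\ip{z_i}{Mz_l}\ge0$ for all $i,l$, with equality for the marked pairs.

By \eqref{eq:rigid} and \eqref{eq:six}, we have $\mathcal C_0\subseteq\R_+I_W$. It follows that, for all small $\eta>0$, every nonzero element of $\mathcal C_\eta$ is positive definite on $W$. Otherwise, counterexamples of norm one would accumulate, as $\eta\to0$, at a nonzero element of $\mathcal C_0$ that is not positive definite. Fix such an $\eta>0$.

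The vectors of each marked pair are orthogonal, and all other inner products $\ip{z_i}{z_l}$ are positive. For two vectors $v_i+\eta u$ and $v_l+\eta u$, this holds because $\eta>0$. For $v_i+\eta u$ and $u\pm g_j$, it follows from \eqref{eq:strict}. For the remaining pairs, it follows from $|\ip{g_j}{g_{j'}}|<1$ for $j\neq j'$. Thus $I_W$ satisfies the six equations, and satisfies all the other constraints strictly. Consequently,
\[
\dim\mathcal C_\eta\ge\binom{k-1}2-6=\binom{n-13}2-6 .
\]

Let $Z:\R^n\to W$ have columns $z_1,\dots,z_n$. Let $\F$ consist of the matrices in $\DNN_n$ whose range lies in that of $Z^\top$ and whose entries at the marked pairs are zero. This is the intersection of a face of the positive semidefinite cone with a face of the cone of nonnegative matrices, so it is a face of $\DNN_n$. The map $M\mapsto Z^\top MZ$ is a linear bijection from the symmetric operators on $W$ onto the symmetric matrices whose range lies in that of $Z^\top$. The preimage of $\F$ is the set of positive semidefinite elements of $\mathcal C_\eta$, which is all of $\mathcal C_\eta$. Hence $\F$ is polyhedral and has the required dimension.
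\end{proof}

\end{document}
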